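\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Poff}{\mathcal{P}_{\mathrm{off}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hU}{\widehat U}
\journal{~}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Exact Community Recovery in Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral clustering of the diagonal-deleted Gram matrix is a standard way to find communities in a bipartite network. Qing (2026) showed that it recovers every label under the stochastic co-blockmodel and, after row normalization, under the degree-corrected model, even when the communities are numerous and of unequal sizes. That proof rests on a row-wise eigenspace bound of Cai et al.\ (2021), which requires a long leave-two-out analysis. We give a short proof of both theorems whose only input beyond textbook linear algebra is the matrix Bernstein inequality. Its central step is deterministic: for a nearly low-rank, nearly positive semidefinite matrix with zero diagonal, deleting a node moves the leading eigenvectors by at most twice the length of that node's row. The proof needs three conditions in place of nine, uses no incoherence parameter, and also covers logarithmic average degree.
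\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
A bipartite network records links between two kinds of objects, such as customers and products, authors and papers, or plants and pollinators. Community detection in such a network groups the objects of one kind according to how they link to the other kind. The strongest guarantee one can ask for is exact recovery, in which no node is misclassified.

The usual models for this problem are the stochastic co-blockmodel (ScBM) and its degree-corrected version (DCScBM) of \citet{rohe2016}. They are two-sided analogues of the models of \citet{holland1983} and \citet{karrer2011}. Spectral methods were shown to misclassify a vanishing fraction of the nodes by \citet{rohe2016} and \citet{zhou2019}. When one side is much larger than the other, it helps to delete the diagonal of the Gram matrix before computing eigenvectors \citep{florescu2016}.

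Several exact recovery results are known. \citet{ndaoud2022} and \citet{brauntyagi2022} refine a spectral estimate by an iteration. \citet{braun2023} dispenses with the refinement by extending the perturbation theory of \citet{lei2019}. His result concerns very wide ScBMs with a bounded number of communities of comparable sizes, and in that setting it reaches a sparser regime than the one treated here. \citet{qing2026} allows growing numbers of communities, unequal sizes and heterogeneous degrees. His proof verifies the hypotheses of Theorem~1 of \citet{cai2021}, a general row-wise eigenspace bound, and the difficulty lies in that theorem. Its proof takes more than twenty pages and tracks two families of auxiliary eigenspaces, one omitting a row of the data and one omitting both a row and a column.

In this paper, we prove Theorems~1 and~2 of \citet{qing2026} from scratch, under weaker hypotheses. Let $A$ be the adjacency matrix, $\Omega$ its mean, and $G$ the matrix $AA^\top$ with its diagonal deleted. Three observations keep the argument short.
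\begin{enumerate}
\item Since $G$ has zero diagonal, interlacing and one Cauchy--Schwarz inequality control the effect of deleting a node (Lemma~\ref{lem:delete}). The leave-one-out eigenspaces never have to be compared with the population eigenspace.
\item We expand $G$ around $\Omega A^\top$, whose columns already lie in the population eigenspace. A row of the remainder, applied to the leave-one-out eigenvectors, is one sum of conditionally independent terms, and a column degree bounds its coefficients. No column has to be left out.
\item The variance of $G$ can be read off entrywise without separating linear from quadratic noise. A single application of the matrix Bernstein inequality then gives all the spectral norm bounds (Lemma~\ref{lem:conc}).
\end{enumerate}

The surrounding ideas are not new. Leaving one node out and closing a self-bounding inequality is the method of \citet{abbe2020}. It was applied to diagonal-deleted Gram matrices by \citet{cai2021}, \citet{abbe2022} and \citet{braun2023}. The closest antecedent of Lemma~\ref{lem:delete} is Section~5.2 of \citet{braun2023}, which also bounds the effect of a deletion by the length of the corresponding row, with a factor depending on the top eigenvalue and the row norms of $G$. \citet{zhang2022} prove a related bound for singular subspaces. Applying the matrix Bernstein inequality over the columns of $A$ follows \citet{cai2021} and \citet{ndaoud2022}.

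Section~\ref{sec:ScBM} treats ScBM and states the eigenspace bound, Section~\ref{sec:DC} treats DCScBM, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs. The algorithms are unchanged, so we refer to \citet{qing2026} for numerical experiments.

\paragraph*{Notation}
We write $\|v\|_2$ for the Euclidean norm and $e_i$ for the $i$-th coordinate vector. A matrix $M$ has rows $M_{i,:}$, singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, spectral norm $\|M\|$ and Frobenius norm $\|M\|_F$, and $\|M\|_{2,\infty}:=\max_i\|M_{i,:}\|_2$. The map $\Poff$ sets the diagonal of a square matrix to zero. The relation $a\preceq b$ means that $a$ is at most an absolute constant times $b$, and $a\gg b$ means that $b/a\to0$ as the network grows.

\section{Stochastic Co-Blockmodels}\label{sec:ScBM}
This section recalls the model and the algorithm, and states the recovery theorem together with the two results behind it.

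\subsection{Model and Algorithm}
\begin{defin}\label{def:ScBM}
Let $1\le K_y\le K_z$. Give $n_y$ row nodes labels $y_i\in[K_y]$ and $n_z$ column nodes labels $z_j\in[K_z]$, with every label used, and set $Y_{ik}=\mathbf 1\{y_i=k\}$ and $Z_{jl}=\mathbf 1\{z_j=l\}$. Let $B\in[0,1]^{K_y\times K_z}$ have rank $K_y$, and let $\rho\in(0,1]$. A random matrix $A\in\{0,1\}^{n_y\times n_z}$ follows the \emph{ScBM} if its entries are independent and $\Omega:=\E A=\rho YBZ^\top$.
\end{defin}

Let $n_k^y$ be the size of row community $k$, and let $n^y_{\min}$ and $n^y_{\max}$ be the extreme sizes. Put
\[
N:=n_y+n_z,\quad \beta_y:=\frac{K_yn^y_{\min}}{n_y},\quad \tau_y:=\frac{n^y_{\max}}{n^y_{\min}},\quad \sigma_B:=\sigma_{K_y}(B),\quad \kappa_B:=\frac{\sigma_1(B)}{\sigma_B},
\]
and define $n^z_{\min},n^z_{\max},\beta_z,\tau_z$ in the same way. Let $\Omega=U\Sigma V^\top$ be the compact singular value decomposition. Write $\sigma_1$ and $\sigma_{\min}$ for the largest and smallest diagonal entries of $\Sigma$, and set $\kappa_\Omega:=\sigma_1/\sigma_{\min}$.

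Two rows of $U$ are equal if their nodes share a community and orthogonal otherwise (see Lemma~\ref{lem:structure}). Algorithm~\ref{alg:SCDD} estimates $U$ and clusters its rows. As usual, $k$-means on points $x_i$ means a global minimizer of $\sum_i\|x_i-c_{\hat y_i}\|_2^2$ over labels $\hat y_i\in[K_y]$ and centers $c_1,\dots,c_{K_y}$. Remark~\ref{rem:kmeans} covers a polynomial-time implementation.

\begin{algorithm}[!ht]
\caption{Spectral Co-clustering with Diagonal Deletion (SCDD), as in \citet{qing2026}}\label{alg:SCDD}
\begin{algorithmic}[1]
\Require $A$ and $K_y$.
\State Form $G:=\Poff(AA^\top)$.
\State Let $\hU\in\R^{n_y\times K_y}$ hold orthonormal eigenvectors for the $K_y$ largest eigenvalues of $G$.
\State Return the labels $\hat y$ given by $k$-means on the rows of $\hU$.
\end{algorithmic}
\end{algorithm}

\subsection{Exact Recovery Guarantee}
Let $\ell(\hat y,y)$ be the number of misclassified row nodes, minimized over permutations of the labels.

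\begin{thm}\label{thm:ScBM}
There is an absolute constant $C$ with the following property. Under ScBM, suppose that
\begin{align}
n_y&\ge C\,\frac{\kappa_B^2\tau_y^2\tau_zK_y}{\beta_y},\label{c1}\\
\rho\sigma_B^2\sqrt{n_yn_z}&\ge C\,\frac{\tau_yK_yK_z}{\beta_y\beta_z}\log N,\label{c2}\\
\rho\sigma_B^2n_z&\ge C\,\frac{\kappa_B^2\tau_y^3\tau_zK_yK_z}{\beta_y\beta_z}\log N.\label{c3}
\end{align}
Then, with probability at least $1-O(N^{-10})$, the output of Algorithm~\ref{alg:SCDD} has $\ell(\hat y,y)=0$.
\end{thm}

This contains Theorem~1 of \citet{qing2026}, as we check in Remark~\ref{rem:compare}. When $K_y=K_z$, the matrix $A^\top$ also follows an ScBM. The theorem with $y$ and $z$ exchanged then recovers the column labels.

The proof starts from a deterministic fact.

\begin{lem}[Deleting a node]\label{lem:delete}
Let $G\in\R^{n\times n}$ be symmetric with zero diagonal and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Suppose that, for some $K<n$ and $t>0$,
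\[
\lambda_K\ge3t\qquad\text{and}\qquad|\lambda_k|\le t\quad\text{for all }k>K.
\]
Let $\hU\in\R^{n\times K}$ hold orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$. Delete row and column $i$ of $G$, take orthonormal eigenvectors for the $K$ largest eigenvalues of this submatrix, and insert a zero $i$-th coordinate in each to obtain $X\in\R^{n\times K}$. Then there is an orthogonal matrix $T$ such that
\[
\|\hU-XT\|_F\le2\|\hU_{i,:}\|_2.
\]
\end{lem}

The lemma leads to the following row-wise bound, which does not use the block structure.

\begin{prop}\label{prop:row}
There are absolute constants $c_0,C_0>0$ with the following property. Let $A\in\{0,1\}^{n_y\times n_z}$ have independent entries, and suppose that $\Omega=\E A$ has rank $K_y\ge1$ and entries at most $p$. Define $U,\sigma_{\min},\kappa_\Omega$ and $\hU$ as above. If
\begin{equation}\label{eq:eps}
\varepsilon:=\kappa_\Omega^2\|U\|_{2,\infty}^2+\frac{p\sqrt{n_yn_z}\log N}{\sigma_{\min}^2}+\frac{\kappa_\Omega\sqrt{pn_y\log N}}{\sigma_{\min}}\le c_0,
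\end{equation}
then, with probability at least $1-O(N^{-10})$, there is an orthogonal matrix $\mathcal O$ such that
\[
\|\hU-U\mathcal O\|_{2,\infty}\le C_0\,\varepsilon\,\|U\|_{2,\infty}.
\]
\end{prop}

This takes the place of Theorem~1 of \citet{cai2021}. That theorem allows missing entries and more general noise. In the present setting it involves the same $\varepsilon$, with an additional factor $\kappa_\Omega^2$ and additional hypotheses.

\subsection{Implications in the Balanced Regime}
\begin{cor}\label{cor:balanced}
Under ScBM, let $n_y$ and $n_z$ be of order $n$, let $K_y=K_z=K$, and let $\kappa_B,\sigma_B^{-1},\tau_y,\tau_z$ be bounded. There is a constant $C'$, depending only on these bounds, such that Algorithm~\ref{alg:SCDD} applied to $A$ and $A^\top$ recovers all row and column labels with probability at least $1-O(N^{-10})$ whenever $\rho n\ge C'K^2\log N$.
\end{cor}

For bounded $K$ this allows $\rho$ to be a large constant multiple of $\log N/n$, a case that the conditions of \citet{qing2026} exclude.

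\section{Degree-Corrected Stochastic Co-Blockmodels}\label{sec:DC}
Degree correction gives each node its own scale. Proposition~\ref{prop:row} applies as it stands, and only the clustering step changes.

\subsection{Model and Algorithm}
\begin{defin}\label{def:DC}
Let $Y,Z,B$ be as in Definition~\ref{def:ScBM}, and let $\Theta_y=\diag(\theta_y)$ and $\Theta_z=\diag(\theta_z)$ have positive diagonal entries. A random matrix $A\in\{0,1\}^{n_y\times n_z}$ follows the \emph{DCScBM} if its entries are independent and $\Omega:=\E A=\Theta_yYBZ^\top\Theta_z$.
\end{defin}

Let $\theta_{y,\min},\theta_{y,\max}$ and $\theta_{z,\min},\theta_{z,\max}$ be the extreme entries of $\theta_y$ and $\theta_z$, and put
\[
\eta_y:=\frac{\theta_{y,\max}}{\theta_{y,\min}},\qquad\eta_z:=\frac{\theta_{z,\max}}{\theta_{z,\min}},\qquad\theta_{\min}:=\theta_{y,\min}\theta_{z,\min}.
\]
ScBM is the case in which all degree parameters equal $\sqrt\rho$, so that $\eta_y=\eta_z=1$ and $\theta_{\min}=\rho$. The next lemma collects standard facts about $\Omega$. They also appear in \citet{qing2026}, and we include their short proof.

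\begin{lem}\label{lem:structure}
Under DCScBM, there is an orthogonal matrix $Q$ such that $U_{i,:}=w_iQ_{y_i,:}$ for all $i$, where
\[
\frac1{\eta_y\sqrt{n^y_{\max}}}\le w_i\le\frac{\eta_y}{\sqrt{n^y_{\min}}}\qquad\text{and}\qquad\sum_{i:y_i=k}w_i^2=1\quad\text{for each }k.
\]
Moreover, $\sigma_{\min}^2\ge\theta_{\min}^2\sigma_B^2\beta_y\beta_zn_yn_z/(K_yK_z)$ and $\kappa_\Omega\le\kappa_B\eta_y\eta_z\sqrt{\tau_y\tau_z}$.
\end{lem}

Algorithm~\ref{alg:NSCDD} removes the factors $w_i$ by normalizing the rows.

\begin{algorithm}[!ht]
\caption{Normalized SCDD (NSCDD), as in \citet{qing2026}}\label{alg:NSCDD}
\begin{algorithmic}[1]
\Require $A$ and $K_y$.
\State Compute $\hU$ as in Algorithm~\ref{alg:SCDD}.
\State Return the labels $\hat y$ given by $k$-means on the points $\hU_{i,:}/\|\hU_{i,:}\|_2$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
\begin{thm}\label{thm:DC}
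There is an absolute constant $C$ with the following property. Under DCScBM, suppose that
\begin{align}
n_y&\ge C\,\frac{\kappa_B^2\eta_y^6\eta_z^2\tau_y^2\tau_zK_y}{\beta_y},\label{d1}\\
\theta_{\min}\sigma_B^2\sqrt{n_yn_z}&\ge C\,\frac{\eta_y^3\eta_z\tau_yK_yK_z}{\beta_y\beta_z}\log N,\label{d2}\\
\theta_{\min}\sigma_B^2n_z&\ge C\,\frac{\kappa_B^2\eta_y^7\eta_z^3\tau_y^3\tau_zK_yK_z}{\beta_y\beta_z}\log N.\label{d3}
\end{align}
Then, with probability at least $1-O(N^{-10})$, the output of Algorithm~\ref{alg:NSCDD} has $\ell(\hat y,y)=0$.
\end{thm}

\begin{rem}[The original theorems follow]\label{rem:compare}
Theorem~2 of \citet{qing2026} has the same conclusion under nine hypotheses. They involve an incoherence parameter $\mu$, which by definition is at least $n_y\|U\|_{2,\infty}^2/K_y$. The last three hypotheses, with the final one squared, read
\begin{align*}
n_y&\gg\kappa_B^4\eta_y^7\eta_z^4\tau_y^{5/2}\tau_z^2K_y\sqrt{\mu/\beta_y},\\
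\theta_{\min}\sigma_B^2\sqrt{n_yn_z}&\gg\kappa_B^2\eta_y^4\eta_z^3\tau_y^{3/2}\tau_zK_yK_z\sqrt{\mu/\beta_y}\;\beta_z^{-1}\log N,\\
\theta_{\min}\sigma_B^2n_z&\gg\kappa_B^6\eta_y^9\eta_z^7\tau_y^4\tau_z^3K_yK_z\,\mu\,\beta_z^{-1}\log N.
\end{align*}
Lemma~\ref{lem:structure}, applied to the smallest community, gives $\|U\|_{2,\infty}^2\ge1/n^y_{\min}$ and hence $\mu\ge1/\beta_y$. Since $\kappa_B,\eta_y,\eta_z,\tau_y,\tau_z\ge1$, these three hypotheses imply \eqref{d1}--\eqref{d3} for large $N$. With $\eta_y=\eta_z=1$ and $\theta_{\min}=\rho$ they are the last three hypotheses of Theorem~1 of that paper, and they imply \eqref{c1}--\eqref{c3}. The other six hypotheses are not needed in either case.
\end{rem}

When $K_y=K_z$, column recovery again follows by applying the theorem to $A^\top$.

\section{Conclusion}\label{sec:conclusion}
Exact recovery under ScBM and DCScBM follows from one spectral norm estimate, one deletion lemma, one conditional Bernstein bound per row, and a count of $k$-means centers. Deleting the diagonal was introduced to remove bias, and Lemma~\ref{lem:delete} shows that it also makes the leading eigenspace stable under removal of a node, whatever the condition number. We have not optimized the constants or the powers of $\tau_y$ and $\eta_y$. For very wide networks with boundedly many balanced communities, \citet{braun2023} reaches $\rho\sqrt{n_yn_z}$ of order $\sqrt{\log n_y}$, whereas \eqref{c2} requires order $\log N$. It would be interesting to reach that regime by an equally short argument.

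\appendix

\section{Technical proofs for the eigenspace bound}

\subsection{Proof of Lemma~\ref{lem:delete}}
\begin{proof}
Complete the chosen eigenvectors of the submatrix to an orthonormal eigenbasis. Let $v_1,\dots,v_{n-1-K}$ be the added vectors, again with a zero $i$-th coordinate inserted, and let $\nu_j$ be their eigenvalues. The columns of $X$, the $v_j$ and $e_i$ form an orthonormal basis of $\R^n$. Cauchy interlacing gives $\nu_j\le\lambda_{K+1}\le t$. With $g_j:=e_i^\top Gv_j$ we have
\begin{equation}\label{eq:Gv}
Gv_j=\nu_jv_j+g_je_i.
\end{equation}
Put $v:=\sum_jg_jv_j$. The matrix $G+tI$ is positive semidefinite and its diagonal entries equal $t$. The Cauchy--Schwarz inequality for its quadratic form gives
\[
\|v\|_2^4=\bigl(e_i^\top(G+tI)v\bigr)^2\le t\cdot v^\top(G+tI)v\le2t^2\|v\|_2^2,
\]
so $\sum_jg_j^2\le2t^2$.

Let $u_k$ be the $k$-th column of $\hU$. Multiplying \eqref{eq:Gv} by $u_k^\top$ gives $(\lambda_k-\nu_j)u_k^\top v_j=g_j\hU_{ik}$, and $\lambda_k-\nu_j\ge2t$. Therefore
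\[
1-\|X^\top u_k\|_2^2=\hU_{ik}^2+\sum_j(u_k^\top v_j)^2\le\tfrac32\hU_{ik}^2.
\]
Let $s_1,\dots,s_K\in[0,1]$ be the singular values of $X^\top\hU$, and let $T$ be its orthogonal polar factor. Summing the last bound over $k$, we get
\[
\|\hU-XT\|_F^2=2\sum_k(1-s_k)\le2\sum_k(1-s_k^2)=2\bigl(K-\|X^\top\hU\|_F^2\bigr)\le3\|\hU_{i,:}\|_2^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:row}}
\begin{proof}
Write $K=K_y$, $L=\log N$ and $\gamma=\varepsilon\sigma_{\min}^2$, and take $c_0<1$. Since $K/n_y\le\|U\|_{2,\infty}^2\le\varepsilon$, we have $n_y>K$, so $N\ge3$ and $L\ge1$. Definition \eqref{eq:eps} gives
\begin{equation}\label{eq:gamma}
\max_i(\Omega\Omega^\top)_{ii}\le\gamma,\qquad pn_yL(\sigma_1^2+pn_z)\le2\gamma^2,\qquad pn_yL\le\gamma,\qquad L^2\le\gamma\le\sigma_1^2.
\end{equation}
For the bound on $L^2$, note that $\sigma_{\min}\le\|\Omega\|_F\le p\sqrt{n_yn_z}$, so the second term of \eqref{eq:eps} is at least $L/\sigma_{\min}$.

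\emph{Step 1: spectral norms.} Put $W:=G-\Omega A^\top$. Apply Lemma~\ref{lem:conc} below to the $2n_y\times n_z$ matrix $M$ obtained by stacking $A$ on top of $\Omega$. Its mean $\bar M$ has $\|\bar M\|^2=2\sigma_1^2$. Both $G-\Poff(\Omega\Omega^\top)$ and $\Omega A^\top-\Omega\Omega^\top$ are blocks of $\Poff(MM^\top-\bar M\bar M^\top)$. By \eqref{eq:gamma}, there is an absolute constant $C_1$ such that, with probability at least $1-O(N^{-11})$,
\begin{equation}\label{eq:good}
\|G-\Omega\Omega^\top\|\le C_1\gamma,\qquad\|W\|\preceq\gamma,\qquad L\max_j\sum_iA_{ij}\preceq\gamma,\qquad\sqrt{pn_yL}\,\|A\|\preceq\gamma.
\end{equation}
The last bound uses $\|A\|^2\le\|G\|+\max_i\sum_jA_{ij}\preceq\sigma_1^2+pn_z$.

Take $c_0\le1/(4C_1)$. By Weyl's inequality, \eqref{eq:good} implies that $G$ satisfies the hypothesis of Lemma~\ref{lem:delete} with $t=\sigma_{\min}^2/4$. In particular, its $K$ largest eigenvalues are also the largest in absolute value.

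\emph{Step 2: one row.} Fix $i$, and form $X$ from $G$ as in Lemma~\ref{lem:delete}, choosing eigenvectors by a fixed rule. Then $X$ depends only on the rows of $A$ other than row $i$. So does $A^\top X$, because $X_{i,:}=0$. For the same reason, the deleted diagonal plays no role in $G_{i,:}X$, and
\[
W_{i,:}X=\sum_j(A_{ij}-\Omega_{ij})\,(A^\top X)_{j,:}.
\]
Conditionally on the other rows, the terms are independent and centered. By \eqref{eq:bernstein} below, with probability at least $1-O(N^{-12})$,
\begin{equation}\label{eq:rowbern}
\|W_{i,:}X\|_2\preceq\sqrt{pL}\,\|A^\top X\|_F+L\|A^\top X\|_{2,\infty}
\le\Bigl(\sqrt{pn_yL}\,\|A\|+L\max_j\sum_kA_{kj}\Bigr)\|X\|_{2,\infty}.
\end{equation}
From now on we work on the event that \eqref{eq:good} holds and \eqref{eq:rowbern} holds for every $i$. It has probability at least $1-O(N^{-11})$.

Let $\omega:=\|\hU\|_{2,\infty}$. Lemma~\ref{lem:delete} gives $\|\hU-XT\|_F\le2\omega$, and hence $\|X\|_{2,\infty}\le3\omega$. Thus, for every $i$,
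\begin{equation}\label{eq:WU}
\|W_{i,:}\hU\|_2\le\|W_{i,:}X\|_2+\|W\|\,\|\hU-XT\|_F\preceq\gamma\omega.
\end{equation}

\emph{Step 3: the eigenvalue equation.} Write $G\hU=\hU\widehat\Lambda$, so that $\|\widehat\Lambda^{-1}\|\le4/(3\sigma_{\min}^2)$. Since $G=\Omega A^\top+W$,
\[
\hU=UH+R,\qquad H:=\Sigma V^\top A^\top\hU\widehat\Lambda^{-1},\qquad R:=W\hU\widehat\Lambda^{-1}.
\]
By \eqref{eq:good} and \eqref{eq:WU}, $\|R\|\preceq\varepsilon$ and $\|R\|_{2,\infty}\preceq\varepsilon\omega$. The singular values of $H$ are those of $\hU-R$, so they lie within $\|R\|$ of $1$. The orthogonal polar factor $\mathcal O$ of $H$ therefore satisfies $\|H-\mathcal O\|\le\|R\|$. Put $\delta:=\|\hU-U\mathcal O\|_{2,\infty}$. Using $\omega\le\|U\|_{2,\infty}+\delta$, we obtain
\[
\delta\le\|U\|_{2,\infty}\|R\|+\|R\|_{2,\infty}\le C_2\varepsilon\bigl(\|U\|_{2,\infty}+\delta\bigr)
\]
for an absolute constant $C_2$. Taking $c_0\le1/(2C_2)$ gives $\delta\le2C_2\varepsilon\|U\|_{2,\infty}$.
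\end{proof}

\subsection{Auxiliary concentration lemma}
The matrix Bernstein inequality \citep[Theorem~1.6]{tropp2012} states the following. Let $S_j$ be finitely many independent centered $d_1\times d_2$ random matrices with $\|S_j\|\le b$, and suppose that $\|\sum_j\E S_jS_j^\top\|$ and $\|\sum_j\E S_j^\top S_j\|$ are at most $v$. Then, for $x>0$,
\[
\mathbb P\Bigl(\Bigl\|\sum_jS_j\Bigr\|\ge x\Bigr)\le(d_1+d_2)\exp\Bigl(-\frac{x^2/2}{v+bx/3}\Bigr).
\]
In particular, if $d_1+d_2\le4N$ and $L=\log N$, then with probability at least $1-O(N^{-12})$,
\begin{equation}\label{eq:bernstein}
\Bigl\|\sum_jS_j\Bigr\|\preceq\sqrt{vL}+bL.
\end{equation}

\begin{lem}\label{lem:conc}
Let $N\ge3$, $m\le2N$ and $n_z\le N$. Let $M\in[0,1]^{m\times n_z}$ have independent entries, and suppose that the entries of $\bar M:=\E M$ are at most $p$. With probability at least $1-O(N^{-11})$, all column sums of $M$ are at most $d:=2pm+12L$, all row sums are at most $2pn_z+12L$, and
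\[
\|\Poff(MM^\top-\bar M\bar M^\top)\|\preceq\sqrt{pmL\,(\|\bar M\|^2+pn_z)}+dL.
\]
\end{lem}
\begin{proof}
A sum $S$ of independent $[0,1]$-valued variables has $\E e^S\le e^{2\E S}$. Hence $\mathbb P(S>2\E S+12L)\le N^{-12}$, which proves the claims about row and column sums.

Let $a_j$ be column $j$ of $M$, let $d_j$ be its sum, and put $F_j:=\Poff(a_ja_j^\top)$. The matrix to be bounded is $\sum_j(F_j-\E F_j)$. Each $F_j$ is a difference of two positive semidefinite matrices of norm at most $\|a_j\|_2^2$, so $\|F_j\|\le d_j$. By independence,
\[
0\le\E(F_j^2)_{ik}=\E\Bigl[M_{ij}M_{kj}\sum_{l\ne i,k}M_{lj}^2\Bigr]\le pm\bigl(\bar M_{ij}\bar M_{kj}+p\mathbf 1\{i=k\}\bigr).
\]
The spectral norm is monotone on entrywise nonnegative matrices, so $\|\sum_j\E F_j^2\|\le v:=pm(\|\bar M\|^2+pn_z)$.

Now let $F_j':=F_j\mathbf 1\{d_j\le d\}$. In the positive semidefinite order, $\E(F_j'-\E F_j')^2$ is at most $\E F_j^2$. So \eqref{eq:bernstein} applies to $\sum_j(F_j'-\E F_j')$ with this $v$ and with $b=2d$. When all column sums are at most $d$, we have $F_j'=F_j$ for every $j$. Finally, $\sum_j\|\E F_j-\E F_j'\|\le n_zmN^{-12}\le1\le dL$.
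\end{proof}

\section{Technical proofs under ScBM and DCScBM}

\subsection{Proof of Lemma~\ref{lem:structure}}
\begin{proof}
The diagonal matrix $D_y:=(Y^\top\Theta_y^2Y)^{1/2}$ has diagonal entries between $\theta_{y,\min}\sqrt{n^y_{\min}}$ and $\theta_{y,\max}\sqrt{n^y_{\max}}$, and $\widetilde Y:=\Theta_yYD_y^{-1}$ has orthonormal columns. Define $D_z$ and $\widetilde Z$ likewise. Then $\Omega=\widetilde Y(D_yBD_z)\widetilde Z^\top$, and the middle factor has rank $K_y$. Hence $U=\widetilde YQ$ with $Q$ orthogonal. This is the first claim, with $w_i=\theta_y(i)/(D_y)_{y_iy_i}$.

The numbers $\sigma_{\min}$ and $\sigma_1$ are the extreme values of $\|D_zB^\top D_yx\|_2$ over unit vectors $x\in\R^{K_y}$. So
\[
\sigma_{\min}\ge\theta_{\min}\sigma_B\sqrt{n^y_{\min}n^z_{\min}},\qquad\sigma_1\le\eta_y\eta_z\theta_{\min}\sigma_1(B)\sqrt{n^y_{\max}n^z_{\max}},
\]
which gives the remaining claims.
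\end{proof}

\subsection{Proof of Theorems~\ref{thm:ScBM} and~\ref{thm:DC}}
\begin{proof}
Under ScBM, conditions \eqref{c1}--\eqref{c3} coincide with \eqref{d1}--\eqref{d3}, so we treat both models together. The entries of $\Omega$ are at most $p:=\eta_y\eta_z\theta_{\min}$. Substituting Lemma~\ref{lem:structure} into \eqref{eq:eps} gives
\[
\eta_y^2\tau_y\,\varepsilon\le\frac{\kappa_B^2\eta_y^6\eta_z^2\tau_y^2\tau_zK_y}{\beta_yn_y}
+\frac{\eta_y^3\eta_z\tau_yK_yK_z\log N}{\theta_{\min}\sigma_B^2\beta_y\beta_z\sqrt{n_yn_z}}
+\Bigl(\frac{\kappa_B^2\eta_y^7\eta_z^3\tau_y^3\tau_zK_yK_z\log N}{\theta_{\min}\sigma_B^2\beta_y\beta_zn_z}\Bigr)^{1/2}
\le\frac2C+\frac1{\sqrt C}.
\]
Choose $C$ so that the right side is at most $\min\{c_0,1/(15C_0)\}$. By Proposition~\ref{prop:row} and Lemma~\ref{lem:structure}, with probability at least $1-O(N^{-10})$,
\begin{equation}\label{eq:rows}
\|\hU_{i,:}-w_iq_{y_i}\|_2\le\frac{C_0\varepsilon\eta_y}{\sqrt{n^y_{\min}}}\le C_0\varepsilon\eta_y^2\sqrt{\tau_y}\,w_i\qquad\text{for all }i,
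\end{equation}
where $q_1,\dots,q_{K_y}$ are the rows of the orthogonal matrix $Q\mathcal O$. We finish with Lemma~\ref{lem:kmeans} below.

Under ScBM, $w_i=(n^y_{y_i})^{-1/2}$. Apply the lemma to the rows of $\hU$, with $m_k=q_k/\sqrt{n_k^y}$, $r=C_0\varepsilon/\sqrt{n^y_{\min}}$ and $s=\sqrt{2/n^y_{\max}}$.

Under DCScBM, the right side of \eqref{eq:rows} is less than $w_i$, so no row of $\hU$ vanishes. For nonzero $x$ and $x'$, the unit vectors $x/\|x\|_2$ and $x'/\|x'\|_2$ are within $2\|x-x'\|_2/\|x'\|_2$ of each other. So we may apply the lemma to the normalized rows, with $m_k=q_k$, $r=2C_0\varepsilon\eta_y^2\sqrt{\tau_y}$ and $s=\sqrt2$.

In both cases $\sqrt{\tau_y}\,r/s\le\sqrt2\,C_0\eta_y^2\tau_y\varepsilon\le\sqrt2/15<1/10$. Hence $\ell(\hat y,y)=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:balanced}}
\begin{proof}
We have $\beta_y\ge1/\tau_y$, $\beta_z\ge1/\tau_z$ and $n\ge\rho n$. For large $C'$, conditions \eqref{c1}--\eqref{c3} therefore hold for both $A$ and $A^\top$.
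\end{proof}

\subsection{Auxiliary lemma on \texorpdfstring{$k$}{k}-means}
Separation conditions for $k$-means are well studied; see \citet{klopotek2017}, \citet[Section~2.4]{su2020} and \citet{li2026}. We need a form that does not depend on the number of clusters.

\begin{lem}\label{lem:kmeans}
Suppose that $\|x_i-m_{y_i}\|_2\le r$ for all $i\in[n_y]$ and $\|m_k-m_l\|_2\ge s$ for all $k\ne l$, where $s>10\sqrt{\tau_y}\,r$. Then every global minimizer of the $k$-means objective with $K_y$ centers has $\ell(\hat y,y)=0$.
\end{lem}
\begin{proof}
Let $\phi_k:=\min_c\sum_{i:y_i=k}\|x_i-c\|_2^2\le n^y_{\max}r^2$. A minimizer costs at most $\sum_k\phi_k$ and assigns each point to a nearest center. Call community $k$ \emph{lost} if no center is within $s/4$ of $m_k$. Call it \emph{split} if it is not lost and its points receive more than one label. Let $a$ communities be lost and $b$ be split.

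If community $k$ is not lost, every center used by its points is within $s/4+2r<s/2$ of $m_k$. So communities that are not lost use disjoint sets of labels. There are only $K_y$ labels, and thus $b\le a$.

A lost community costs at least $n^y_{\min}(s/4-r)^2>2n^y_{\max}r^2$. A community $k$ that is neither lost nor split costs at least $\phi_k$. If $a\ge1$, the total cost would exceed $\sum_k\phi_k$ by more than $(2a-a-b)\,n^y_{\max}r^2\ge0$, which is impossible. Hence $a=b=0$, and each community has one label of its own.
\end{proof}

\begin{rem}\label{rem:kmeans}
\citet{qing2026} concludes directly from the fact that each point is closest to its own population center. That fact alone does not determine the $k$-means minimizer. On the line, put $m$ points of one community at each of $\pm r$, and put a one-point community at $s>r$. If $2mr^2>s^2$, the centers $\pm r$ beat the true partition, however small $r/s$ is. Lemma~\ref{lem:kmeans} supplies this step, and the example shows that its factor $\sqrt{\tau_y}$ is needed.

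Under the hypothesis of the lemma, Lloyd's algorithm with farthest-point seeding also returns the true partition. Distances are at most $2r$ within a community and exceed $8r$ between communities, so the seeding picks one point from each community. The first assignment is then correct. The updated centers stay within $r$ of the $m_k$, so the assignment does not change.
\end{rem}

\end{document}
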